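\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\e{\varepsilon}
\def\o{\omega}
\def\w{\widehat}
\def\T{\mathbb{T}}
\def\Ind{\mathbb{I}}
\def\K{\mathcal{K}}
\def\U{\mathcal{U}}
\def\N{\mathcal{N}}
\def\CC{\mathcal{C}}
\title{Limits of linear $\ell_r$-predictability, $1\le r<2$, for processes with missing frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step prediction of sequences by causal convolutions with bounded transfer functions is considered, with the error measured in $\ell_r$, $1\le r<2$. For the processes in $\ell_r$ whose spectrum lies under a given continuous even envelope, we prove a dichotomy. Either the relative error can be made uniformly small, or there are processes for which every predictor, even one designed for that process, is almost as bad as the zero forecast. An exact criterion separates the two cases. It involves only the zero set of the envelope, and not the rate of decay. Some Cantor sets of arbitrarily small measure ensure predictability, whereas some sets of almost full measure do not. The Beurling--Carleson entropy gives the sharp scale.
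\\ {\rm Index terms} --- Causal convolution, prediction, lower bounds, Szeg\H{o}--Kolmogorov Theorem, Fourier multipliers, Beurling--Carleson sets.
\\ MSC classification: 42A45, 42A65, 47A15, 93E10
\end{abstract}

\section{Introduction}
This paper examines how far the pathwise predictability results of Dokuchaev \cite{D} can be extended. It is shown in \cite{D} that a sequence whose Z-transform on the unit circle is $O(\exp(-c|1+e^{i\o}|^{-q}))$, where $c>0$ and $q>1$, can be predicted with an arbitrarily small error by causal filters with transfer functions in $H^\infty$. Predictability is defined there for every norm $\ell_r$, but it is established for $r=2$ and $r=\infty$. For $r\ge2$, the weakest possible assumption is given by the Szeg\H{o}--Kolmogorov Theorem: a bounded even envelope $w$ of the spectrum ensures predictability exactly when $\int\log w=-\infty$. In particular, any set of missing frequencies of positive measure is enough. Other types of spectrum degeneracy were treated later in \cite{D17,D18}; for the rates of mean square prediction, see \cite{BKS,BG}.

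Less is known for $r<2$, although this range contains the total absolute error. The logarithmic condition remains sufficient if the transform is infinitely differentiable \cite{Mak}. The closest negative results that we know are due to Lev and Olevskii \cite{LO} and Le Manach \cite{LeM}. For $1<r<2$, completeness in $\ell_r$ of all translates of a sequence is not determined by the zeros of its transform \cite{LO}. Completeness of the one-sided translates is not determined by these zeros together with the logarithmic integral \cite{LeM}. This does not settle the prediction problem, since a predictable process, such as a band-limited one, can have incomplete translates.

For $1\le r<2$, we find all continuous even envelopes that ensure $\ell_r$-predictability by the kernels admitted in \cite{D} (Theorem \ref{T1}). Only the zero set of the envelope matters. When this set fails our criterion, we construct a single process that defeats all these kernels. It follows that no decay at one frequency is sufficient. Moreover, a process can miss $99\%$ of all frequencies while no such predictor removes more than $1\%$ of the error of the zero forecast. On the other hand, no missing interval is needed: a Cantor set of positive measure and finite entropy is enough, and the entropy cannot be replaced by a concave gauge of smaller order (Theorem \ref{T2}).

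Several known ideas are used. The duality between simultaneous approximation and one-sided decay of Fourier coefficients, and the role of entropy in it, are due to Khrushchev \cite{Kh}. Large uniqueness sets for $\ell_r$ go back to Katznelson \cite{Ka}; see \cite{LP,BLM} for recent work on one-sided versions. The norm $\N_\T$ below is that of the predual of the multiplier algebra \cite{FT}. Lemma \ref{L3}(ii) was suggested by the theorem of Lebedev and Olevskii on idempotent multipliers \cite{LeO}, and the successive factorization is in the spirit of Brown \cite{Br}. The main new step is Lemma \ref{L4}, which replaces many test signals by one without leaving the permitted frequencies.

Section \ref{S2} states the results, and Section \ref{S3} proves the dichotomy. Section \ref{S4} relates the criterion to the size of the zero set. Section \ref{S5} discusses the scope of the results.

\section{Definitions and main results}\label{S2}
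We identify the unit circle $\T$ with $\mathbb R/2\pi\mathbb Z$ and write $\zeta=z^{-1}=e^{-i\o}$. Let $m$ be the Lebesgue measure with $m(\T)=1$, and let $\|\cdot\|_a$ be the norm of $L_a=L_a(m)$. For $f\in L_1$, set
\[
\check f(t)=\int f\zeta^{-t}dm,\qquad [f]_a=\|\check f\|_{\ell_a}.
\]
A process is a real two-sided sequence $x\in\ell_2$. Its Z-transform is $X=\sum_t x(t)\zeta^t$, so that $[X]_r=\|x\|_{\ell_r}$.

The space $H^\infty$ consists of the bounded $f$ with $\check f(t)=0$ for $t<0$. We also regard them as holomorphic functions of $\zeta$ in $|\zeta|<1$. As in \cite{D}, $\w\K$ is the class of real causal kernels $\w k$ with Z-transform $\w K\in H^\infty$, and $\w x(t)=\sum_{s\le t}\w k(t-s)x(s)$.

\begin{definition}
For a process $x\in\ell_r$, let
\[
\sigma_r(x)=\inf_{\w k\in\w\K}\|x(t+1)-\w x(t)\|_{\ell_r}
=\inf_{\w k\in\w\K}[(1-\zeta\w K)X]_r .
\]
The process is $\ell_r$-predictable if $\sigma_r(x)=0$.
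\end{definition}
Here the kernels may depend on $x$, so this requirement is weaker than both types of predictability of classes in \cite{D}. The zero forecast gives $\sigma_r(x)\le\|x\|_{\ell_r}$.

Let $M_r$ be the Banach algebra of the bounded functions $\Phi$ for which $\|\Phi\|_{M_r}=\sup\{[\Phi f]_r:[f]_r\le1\}$ is finite. These are the transfer functions of the filters, causal or not, that are bounded on $\ell_r$. Recall that
\begin{equation}\label{mult}
\max(\|\Phi\|_\infty,[\Phi]_r)\le\|\Phi\|_{M_r}\le[\Phi]_1 .
\end{equation}

\begin{definition}
Let $E\subset\T$ be closed.
\begin{itemize}
\item[(i)] $E$ is an $r$-gap if there are $F\in H^\infty$ and $\Phi\in M_r$ such that $F=\Phi$ a.e. outside $E$ and $\|\Phi\|_{M_r}<\|F\|_\infty$.
\item[(ii)] $E$ has property $(S_a)$ if there is a nonzero $\varphi\in L_\infty$ vanishing outside $E$ such that $\sum_{t<0}|\check\varphi(t)|^a<\infty$.
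\end{itemize}
\end{definition}

\begin{theorem}\label{T1}
Let $1\le r<2$. Let $w\ge0$ be a continuous even function on $\T$, and let $E=\{w=0\}$. Denote by $\U_r(w)$ the class of processes $x\in\ell_r$ with $|X|\le w$ a.e., and let $\e\in(0,1)$.
\begin{itemize}
\item[(i)] If $E$ is an $r$-gap, there is $\w k\in\w\K$ such that
\[
\|x(t+1)-\w x(t)\|_{\ell_r}\le\e\|x\|_{\ell_r}
\]
for all $x\in\ell_r$ with $X=0$ a.e. on $E$, and hence for all $x\in\U_r(w)$.
\item[(ii)] If $E$ is not an $r$-gap, there is a nonzero $x\in\U_r(w)$ such that
\[
\sigma_r(x)\ge(1-\e)\|x\|_{\ell_r}.
\]
\item[(iii)] A set with property $(S_1)$ is an $r$-gap, and an $r$-gap has property $(S_r)$. In particular, all processes in $\U_1(w)$ are $\ell_1$-predictable if and only if $E$ has property $(S_1)$.
\end{itemize}
\end{theorem}

In the next theorem, $J$ runs over the complementary arcs of a closed set $E$.

\begin{theorem}\label{T2}
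\begin{itemize}
\item[(i)] If $m(E)=0$, then $E$ is not an $r$-gap for any $r\in[1,2)$.
\item[(ii)] If $m(E)>0$ and $\sum_J m(J)\log(1/m(J))<\infty$, then $E$ is an $r$-gap for all $r\in[1,2)$.
\item[(iii)] Let $\psi$ be increasing and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi(t)=o(t\log(1/t))$ as $t\to0$. For any $\e>0$, there is a closed set $E=-E$ with $m(E)>1-\e$ and $\sum_J\psi(m(J))<\infty$ that is not an $r$-gap for any $r\in[1,2)$.
\end{itemize}
\end{theorem}

The envelopes in \cite{D} have $E=\{\pi\}$, so the main theorem of \cite{D} does not extend to any $r\in[1,2)$. The example announced in the introduction is obtained from Theorem \ref{T1}(ii) with $w={\rm dist}(\cdot,E)$ and $E$ from Theorem \ref{T2}(iii).

\section{Proofs}\label{S3}
Fix $r\in[1,2)$. Let $\rho=r/(r-1)\in(2,\infty]$ and $\beta=1/r-1/2$. The letter $C$ denotes constants that depend on $r$ only. Let $A=\{f:[f]_1<\infty\}$, and let $A_0$ consist of the $f\in A$ with $\check f(t)=0$ for $t\le0$. The operation $f^*(\o)=\overline{f(-\o)}$ conjugates the coefficients of $f$. We use the standard inequalities
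\begin{equation}\label{std}
[f]_\rho\le\|f\|_r,\qquad [fg]_a\le[f]_1[g]_a,\qquad
\Big|\int fg\,dm\Big|\le[f]_r[g]_\rho,
\end{equation}
the last one for $f\in L_\infty$ and $g\in L_1$. We also use the Carlson and H\"older inequalities
\begin{equation}\label{int}
[f]_1^2\le C\|f\|_2(\|f\|_2+\|f'\|_2),\qquad
[f]_r\le[f]_1^{2\beta}\|f\|_2^{1-2\beta},\qquad
[f]_\rho\le[f]_\infty^{2\beta}\|f\|_2^{1-2\beta}.
\end{equation}

To bound $\sigma_r(x)$ from below, we will find $G_n\in1+A_0$ and $Y_n\in L_r$ such that $\|G_n-XY_n\|_1\to0$ and $[Y_n]_\rho$ stays bounded. The function $X$ will be assembled from the following pieces.

Call a finite union $V$ of open arcs a simple set. A \emph{tile} on $V$ is a function $P\in A$ that vanishes outside $V$ and satisfies $\int_V|P|^{-r}dm<\infty$. For bounded $G$, define
\[
\CC(G,V)=\inf\{[P]_r[\Ind_VG/P]_\rho:\ P\hbox{ is a tile on }V\},
\]
where $\Ind$ is the indicator function and the quotient is zero outside $V$.

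Fix $\kappa\in(1/2,1/r)$. For an arc $I=(\o_0-d,\o_0+d)$, let $b_I=(1-(\o-\o_0)^2/d^2)^\kappa$ on $I$ and $b_I=0$ elsewhere. Finally, set
\[
v_{N,\theta}(\o)=v(N\o+\theta),\qquad v_N=v_{N,0},\qquad
\Theta=\zeta\,\frac{\zeta-1/2}{1-\zeta/2}.
\]

\begin{lemma}\label{L1}
\begin{itemize}
\item[(i)] $b_I$ is a tile on $I$, and $[b_I]_r\|\Ind_I/b_I\|_r\le Cm(I)$.
\item[(ii)] For $f\in A$, there are $\eta_N\to0$ such that $[fv_{N,\theta}]_a\le([f]_a+\eta_N)[v]_a$ for all $v$, $\theta$ and $a\in[1,\infty]$. For $f,v\in L_r$, we have $[fv_{N,\theta}]_\rho\to[f]_\rho[v]_\rho$ in measure with respect to $\theta$ as $N\to\infty$.
\item[(iii)] For $P\in A$, $Q\in L_r$ and $\tau\in(0,1]$, there is $u\in A$ such that $|u|\equiv\tau$, $[uP]_r\le C[P]_r$ and $[Q/u]_\rho\le C[Q]_\rho$.
\item[(iv)] For an integer $\lambda\ge1$, the map $\zeta\mapsto\Theta^\lambda$ preserves $m$. The preimage of an arc of measure $\delta<1$ consists of $2\lambda$ arcs of measure at most $\delta/\lambda$. Further, $[\Theta^{\pm\lambda}]_\rho\le C\lambda^{-2\beta/3}$, and $[f\circ\Theta^\lambda-\int f\,dm]_\rho\to0$ as $\lambda\to\infty$ for every $f\in L_2$.
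\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{L1}}. Since $\kappa>1/2$, we have $\|b_I'\|_2\le Cm(I)^{-1/2}$. By (\ref{int}), $[b_I]_1\le C$ and $[b_I]_r\le Cm(I)^{1/\rho}$. Since $\kappa r<1$, we have $\|\Ind_I/b_I\|_r\le Cm(I)^{1/r}$. This gives (i).

If $\check f(t)=0$ for $|t|\ge N/2$, then $[fv_{N,\theta}]_a=[f]_a[v]_a$. Hence the first part of (ii) holds with $\eta_N=\sum_{|t|\ge N/2}|\check f(t)|$. For the second part, approximate $f$ in $L_r$ by trigonometric polynomials, and use (\ref{std}) and the identity
\begin{equation}\label{fub}
\int\|fv_{N,\theta}\|_r^r\,dm(\theta)=\|f\|_r^r\|v\|_r^r .
\end{equation}

For (iii), let $v=e^{i\lambda\o^2}$ on $[-\pi,\pi]$, where $\lambda^{-\beta}=\tau$. By van der Corput's lemma, $[\bar v]_\infty\le C\lambda^{-1/2}$. Thus (\ref{int}) gives $v\in A$, $[v]_r\le C\lambda^\beta$ and $[\bar v]_\rho\le C\lambda^{-\beta}$. By (ii), we can take $u=\tau v_{N,\theta}$ with a large $N$ and a suitable $\theta$.

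The function $\Theta^\lambda$ is a Blaschke product of degree $2\lambda$ vanishing at $\zeta=0$, so it preserves $m$. Up to sign, the derivative of the argument of $\Theta$ is $1+3/(5-4\cos\o)>1$. This gives the statement on arcs. The second and third derivatives of the argument have no common zeros, so $[\Theta^{\pm\lambda}]_\infty\le C\lambda^{-1/3}$ by van der Corput's lemma. Now (\ref{int}) gives the required bound. The limit in (iv) follows for trigonometric polynomials, and then for $f\in L_2$, because $[f\circ\Theta^\lambda]_\rho\le\|f\|_2$. $\Box$

\begin{lemma}\label{L2}
Let $G$ be bounded.
\begin{itemize}
\item[(i)] For disjoint simple sets, $\CC(G,V_1\cup V_2)\le\CC(G,V_1)+\CC(G,V_2)$.
\item[(ii)] If $V'\subset V$ are simple sets and $b$ is a tile on $V$, then
\[
\CC(G,V)\le C\big(\CC(G,V')+[b]_r[\Ind_{V\setminus V'}G/b]_\rho\big).
\]
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{L2}}. Let $c_j>\CC(G,V_j)$. After rescaling, there are tiles $P_j$ with $[P_j]_r\le c_j^{1/r}$ and $[Q_j]_\rho\le c_j^{1/\rho}$, where $Q_j=\Ind_{V_j}G/P_j$. The tile $P_1+\zeta^TP_2$ gives the quotient $Q_1+\zeta^{-T}Q_2$. As the integer $T$ tends to infinity, the limits of their norms are at most $(c_1+c_2)^{1/r}$ and $(c_1+c_2)^{1/\rho}$. For $\rho=\infty$, this uses the Riemann--Lebesgue lemma. Statement (i) follows.

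Let $c$ exceed the sum in parentheses in (ii). Choose a tile $P$ on $V'$ and rescale $b$ so that $[P]_r$, $[\Ind_{V'}G/P]_\rho$, $[b]_r$ and $[Q]_\rho$ are at most $\sqrt c$, where $Q=\Ind_{V\setminus V'}G/b$. Take $u$ from Lemma \ref{L1}(iii) for $b$, $Q$ and $\tau$. Let $\xi$ be uniformly distributed on the annulus $1\le|\xi|\le2$, and let $P_\tau=P+\xi ub$. Then $[P_\tau]_r\le C\sqrt c$ and
\[
\frac{\Ind_VG}{P_\tau}=\frac Q{\xi u}+\frac{\Ind_{V'}G}P
+\frac{\Ind_{V'}G}P\Big(\frac1{1+\xi ub/P}-1\Big).
\]
The first two terms have $[\cdot]_\rho\le C\sqrt c$. Since $r<2$, the function $y\mapsto{\bf E}|(1+\xi y)^{-1}-1|^r$ is bounded on $\mathbb C$; it tends to zero as $y\to0$. Hence $P_\tau$ is almost surely a tile on $V$. By dominated convergence, the expected $L_r$-norm of the third term tends to zero as $\tau\to0$. A suitable choice of $\tau$ and $\xi$ proves (ii). $\Box$

\medskip
For an open set $W\subset\T$ and $g\in C_c^\infty(W)$, define the seminorm
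\[
\N_W(g)=\inf\Big\{\sum_k[p_k]_r[s_k]_\rho:\ g=\sum_kp_ks_k,\quad p_k,s_k\in C_c^\infty(W)\Big\},
\]
where the sums are finite.

\begin{lemma}\label{L3}
Let $g\in C_c^\infty(W)$.
\begin{itemize}
\item[(i)] $\N_W(g)\le C\|g\|_1$.
\item[(ii)] If $W$ is dense in $\T$, then $\N_W(g)\le C\N_\T(g)$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{L3}}. Take smooth real functions $\chi_k$ with $\sum\chi_k^2=1$ and $|\chi_k'|\le C/d$, supported in arcs $I_k$ of length $d$ with bounded overlap. For small $d$, the arcs that meet the support of $g$ lie in $W$. By (\ref{std}) and (\ref{int}), $[\chi_k]_r[\chi_kg]_\rho\le Cd\sup_{I_k}|g|$. Summing and letting $d\to0$, we obtain (i).

To prove (ii), we first find $\gamma,\vartheta\in(0,1)$, depending on $r$ only, such that
\begin{equation}\label{contr}
\N_\T(1-\gamma\mu)\le\vartheta\quad\hbox{for every smooth $\mu\ge0$ with }\int\mu\,dm=1 .
\end{equation}
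For $r=1$, we have $\N_\T(1-\mu/2)\le[1-\mu/2]_\infty\le1/2$. Let $r>1$ and $\alpha\in(0,1/2)$. Let $\xi_1,\dots,\xi_L$ be independent random variables, equal to $1$ with probability $\alpha$ and to $0$ otherwise. Set
\[
\xi_t'=\xi_t-\frac{2\alpha}{1-\alpha}(1-\xi_t),\qquad
p=\sum_{t=1}^L\xi_t\zeta^t,\qquad
s=\frac1{\alpha L}\sum_{t=1}^L\xi_t'\zeta^{-t}.
\]
We have ${\bf E}\xi_t'=-\alpha$ and ${\bf E}\xi_t\xi_t'=\alpha$. Therefore, ${\bf E}\,ps=1+\alpha-\alpha K_L$, where $K_L=L^{-1}|\sum_{t=1}^L\zeta^t|^2$ is the Fej\'er kernel. In addition,
\[
{\bf E}[p]_r^r=\alpha L,\qquad
{\bf E}[s]_\rho^\rho\le(\alpha L)^{1-\rho}(1+4^\rho\alpha^{\rho-1}).
\]
The expectation is a finite sum, so H\"older's inequality gives
\[
\N_\T(1+\alpha-\alpha K_L)\le1+4^\rho\alpha^{\rho-1}.
\]
The seminorm $\N_\T$ is rotation invariant and, by (i), continuous in $L_1$. Hence this bound holds with $K_L*\mu$ in place of $K_L$, and in the limit with $\mu$. Since $\rho>2$, we have $4^\rho\alpha^{\rho-1}<\alpha$ for small $\alpha$. Division by $1+\alpha$ gives (\ref{contr}).

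Now let $\N_\T(g)<c$, and take a representation $g=\sum p_ks_k$ with $\sum[p_k]_r[s_k]_\rho<c$. Fix $N$ so large that this inequality persists when each norm is increased by the corresponding $\eta_N$ from Lemma \ref{L1}(ii). The set $\bigcap_j(W+2\pi j/N)$ is open and dense. Hence there is an open arc $I$ with $\{\o:N\o\in I\}\subset W$. Take $\mu\in C_c^\infty(I)$ as in (\ref{contr}). Multiplying the representation of $g$ by dilated representations of $\mu$ and of $1-\gamma\mu$, we obtain
\[
\N_W(g\mu_N)\le c\,\N_I(\mu)\le Cc,\qquad
\N_\T\big(g(1-\gamma\mu_N)\big)<\vartheta c .
\]
Repeat this with $g_1=g(1-\gamma\mu_N)$, and so on. We get functions $g_n$, supported in the support of $g$, with $\N_W(g-g_n)\le Cc/(1-\vartheta)$ and $\N_\T(g_n)<\vartheta^nc$. If $\chi\in C_c^\infty(W)$ equals one on the support of $g$, then
\[
\N_W(g_n)=\N_W(\chi^2g_n)\le[\chi]_1^2\,\vartheta^nc\to0 .
\]
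This proves (ii). $\Box$

\begin{lemma}\label{L4}
Let $V\subset(0,\pi)$ be a simple set, and let $G\in A$ and $g\in C_c^\infty(V)$ satisfy $\N_V(g)+\|\Ind_V(G-g)\|_1<c$. For any $\e>0$, there is $H=H^*\in A_0$ such that $|H|<\e$ on $[0,\pi]\setminus V$ and $\CC(G+H,V)\le Cc$.
\end{lemma}

{\it Proof of Lemma \ref{L4}}. Let $b$ be the sum of the $b_I$ over the components of $V$. Choose $g_1\in C_c^\infty(V)$ with $\|\Ind_V(G-g_1)/b\|_r$ small. Since $b\le1$, Lemma \ref{L3}(i) gives $\N_V(g_1)\le Cc$. Take a nearly optimal representation $g_1=\sum_{k=1}^np_ks_k$, $n\ge1$. The range of the smooth function $p_k/b$ has area zero. Adding a small complex constant to it, we obtain a smooth function $q_k$ without zeros on $\T$. Put $q_0=1$. If these approximations are close enough, then
\begin{equation}\label{rep}
\Ind_VG=b\sum_{j=0}^nq_js_j,\qquad
\sum_{k=1}^n[bq_k]_r[s_k]_\rho\le Cc,\qquad [b]_r\|s_0\|_r\le c,
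\end{equation}
where $s_0\in L_r$ vanishes outside $V$.

We now allot a separate set of frequencies to each product. Let $\delta<1/n$, and take open arcs $I_1,\dots,I_n$ of measure $\delta$ with disjoint closures. By Runge's theorem, there are polynomials $f_k(\zeta)$ with $f_k(0)=1$ and $|f_k-\delta^{-1}\Ind_{I_k}|\le1$ on $\bigcup_jI_j$. The integral of $f_k$ over the complement of $\bigcup_jI_j$ is then at most $n\delta$ in modulus. Let $h_k=f_k\circ\Theta^\lambda\in1+A_0$ and $h_0=1$. Let $B_k$ be the preimage of $I_k$ under $\Theta^\lambda$, and let $B=\bigcup B_k$. By Lemma \ref{L1}(iv), we can fix $\lambda$ so that, for $k\ge1$ and $j\ge0$,
\begin{equation}\label{block}
m(B_k)=\delta,\qquad
\sup_{B_k}|h_j|\le1+\delta^{-1}\Ind_{\{j=k\}},\qquad
[h_k\Ind_{\T\setminus B}]_\rho\le2n\delta .
\end{equation}

Let $S=\sum_{k=1}^nbq_ks_k\,(h_k-1)_{N,\theta}$. This function belongs to $A$ and vanishes outside $V$. The coefficients of $(h_k-1)_{N,\theta}$ vanish for $t<N$. Hence $S_-=\sum_{t\le0}\check S(t)\zeta^t$ satisfies $[S_-]_1\to0$ as $N\to\infty$, uniformly in $\theta$. Set
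\[
H=(S-S_-)+(S-S_-)^*\in A_0 .
\]
On $[0,\pi]$, we have $H=S+R$, where $R=-S_--S_-^*$ tends to zero uniformly. This gives the required bound for $|H|$. It also gives
\[
G+H=R+b\sum_{j=0}^nq_js_j\,(h_j)_{N,\theta}\quad\hbox{on }V .
\]

Below, $o(1)$ denotes quantities that tend to zero in measure with respect to $\theta$ as $N\to\infty$. For a component $I$ of $B_k$, let
\[
V_I=\{\o\in V:N\o+\theta\in I\},\qquad P=bq_k\,(b_I)_{N,\theta}.
\]
By (\ref{fub}), $P$ is a tile on $V_I$ for almost all $\theta$, and $\|\Ind_{V_I}R/P\|_r=o(1)$. Further,
\[
\frac{\Ind_{V_I}(G+H)}P=\frac{\Ind_{V_I}R}P
+\sum_{j=0}^n\frac{q_js_j}{q_k}\Big(\frac{\Ind_Ih_j}{b_I}\Big)_{N,\theta}.
\]
Lemma \ref{L1}(i)--(ii), (\ref{std}) and (\ref{block}) imply that
\[
\CC(G+H,V_I)\le Cm(I)\,[bq_k]_r\Big(\delta^{-1}[s_k]_\rho+\sum_{j=0}^n[q_js_j/q_k]_\rho\Big)+o(1).
\]
Let $V'$ be the union of the disjoint sets $V_I$ over all $I$ and $k$. By Lemma \ref{L2}(i) and (\ref{rep}),
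\begin{equation}\label{e1}
\CC(G+H,V')\le Cc+D_1\delta+o(1),
\end{equation}
where $D_1$ depends only on $r$ and the functions in (\ref{rep}). On the rest of $V$,
\[
\frac{\Ind_{V\setminus V'}(G+H)}b=\Ind_{V\setminus V'}\Big(s_0+\frac Rb\Big)
+\sum_{k=1}^nq_ks_k\,(h_k\Ind_{\T\setminus B})_{N,\theta}.
\]
Therefore, with $D_2=2n[b]_r\sum_{k=1}^n[q_ks_k]_1$,
\begin{equation}\label{e2}
[b]_r[\Ind_{V\setminus V'}(G+H)/b]_\rho\le c+D_2\delta+o(1).
\end{equation}
Choose $\delta$ with $(D_1+D_2)\delta\le c$, then $\lambda$ as above, and then $N$ and $\theta$. The conclusion follows from (\ref{e1}), (\ref{e2}) and Lemma \ref{L2}(ii). $\Box$

\begin{lemma}\label{L5}
Let $E$ be a closed nowhere dense set that is not an $r$-gap. Let $Z\subset\T$ be closed, $Z^c=\T\setminus Z$, and $W=Z^c\setminus E$. Let $G\in A$ and $\|\Ind_{Z^c}G\|_1<c$. For any $\e>0$, there are $H\in A_0$ and $g\in C_c^\infty(W)$ such that
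\[
\N_W(g)\le Cc,\qquad \sup_Z|H|+\|\Ind_{Z^c}(G+H-g)\|_1<\e .
\]
\end{lemma}

{\it Proof of Lemma \ref{L5}}. Suppose that $F\in L_1$ is bounded on $Z^c$, that $\check F(t)=0$ for $t<0$, and that $|\int Fg\,dm|\le\N_W(g)$ for all $g\in C_c^\infty(W)$. We claim that $|F|\le C_0$ a.e. on $Z^c$, where $C_0$ depends on $r$ only.

Let $U=\T\setminus E$. Take $\chi\in C_c^\infty(Z^c)$ equal to one near a given point of $Z^c$. By (\ref{int}), a rescaled copy of a fixed bump function has $[\chi]_1\le C$. For $g\in C_c^\infty(U)$, Lemma \ref{L3}(ii) gives
\[
\Big|\int\chi^2Fg\,dm\Big|\le\N_W(\chi^2g)\le[\chi]_1^2\,\N_U(g)\le C_0\N_\T(g).
\]
By the Hahn--Banach theorem, this functional extends to $C^\infty(\T)$ with the same bound. By Lemma \ref{L3}(i), the extension is given by a function $\Phi\in L_\infty$. We have $\Phi=\chi^2F$ a.e. on $U$. Also, $|\int\Phi ps\,dm|\le C_0[p]_r[s]_\rho$ for all smooth $p$ and $s$, so $\|\Phi\|_{M_r}\le C_0$.

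Since $\chi$ is smooth, the coefficients of the bounded function $\chi^2F$ are absolutely summable over $t<0$. Hence $\zeta^n\chi^2F=F_n+\Phi_n$, where $F_n\in H^\infty$ and $[\Phi_n]_1\to0$ as $n\to\infty$. Outside $E$, we have $F_n=\zeta^n\Phi-\Phi_n$. Since $E$ is not an $r$-gap, $\|F_n\|_\infty\le C_0+[\Phi_n]_1$. Thus $\|\chi^2F\|_\infty\le C_0$, and the claim follows.

In the space $C(Z)\oplus L_1(Z^c)$, consider the convex balanced set of pairs $(H,H-g)$ with $H\in A_0$ and $\N_W(g)\le C_0c$. We have to show that its closure contains $(0,-G)$. Otherwise, there is a complex measure $\nu$ on $\T$, with bounded density on $Z^c$, such that
\[
\Big|\int(H-g)\,d\nu\Big|\le1\quad\hbox{for all these $H$ and $g$},\qquad
\Big|\int_{Z^c}G\,d\nu\Big|>1 .
\]
Then $\nu$ annihilates $A_0$. By the F. and M. Riesz theorem, $d\nu=F\,dm$ with $\check F(t)=0$ for $t<0$. The claim, applied to $C_0cF$, gives $|F|\le1/c$ on $Z^c$. This contradicts the second inequality. $\Box$

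\medskip
{\it Proof of Theorem \ref{T1}}. We start with (iii). Let $\varphi$ be as in $(S_1)$. Then $\zeta^n\varphi=F_n-\Phi_n$, where $F_n\in H^\infty$ and $[\Phi_n]_1\to0$. We have $F_n=\Phi_n$ outside $E$ and $\|F_n\|_\infty\to\|\varphi\|_\infty>0$, so $E$ is an $r$-gap. Conversely, let $F$ and $\Phi$ be as in the definition of an $r$-gap. By (\ref{mult}), $\varphi=F-\Phi$ is nonzero and satisfies $(S_r)$. The last assertion of (iii) will follow from (i) and (ii).

For (i), let $\mathcal B$ be the closure in $M_r$ of the algebra of multipliers that agree outside $E$ with a function from $H^\infty$. Take $F$ and $\Phi$ as in the definition of an $r$-gap. After rescaling, $\|\Phi\|_{M_r}<1$ and $F(a)=1$ for some $|a|<1$. Then $(1-F^n)/(\zeta-a)\in H^\infty$, so $(1-\Phi^n)/(\zeta-a)\in\mathcal B$. Letting $n\to\infty$, we get $(\zeta-a)^{-1}\in\mathcal B$.

The set of points $a$ of the open disc with this property is open, by the Neumann series. It is relatively closed, because $a\mapsto(\zeta-a)^{-1}$ is continuous with values in $A$. Hence it contains $0$. Thus there are $K\in H^\infty$ and $\Psi\in M_r$, equal outside $E$, with $\|\zeta^{-1}-\Psi\|_{M_r}\le\e$. If $X=0$ on $E$, then
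\[
[(\zeta^{-1}-K)X]_r=[(\zeta^{-1}-\Psi)X]_r\le\e[X]_r .
\]
Since $x$ is real, the kernel $\w k={\rm Re}\,\check K$ is as required in (i).

It remains to prove (ii). A set containing an arc has property $(S_1)$, so $E$ is nowhere dense by (iii). Let $Z_0=[-\pi,0]$ and $G_0=1$. We construct simple sets $V_n$ with closures disjoint from $E\cup Z_{n-1}$, the sets $Z_n=Z_{n-1}\cup\overline{V_n}$, tiles $P_n$ on $V_n$, and functions $G_n=G_n^*\in1+A_0$ such that
\begin{equation}\label{ind1}
|P_n|\le2^{-n}w,\qquad [P_n]_r\le C_12^{-n},\qquad \|\Ind_{Z_n^c}G_n\|_1<4^{-n},
\end{equation}
\begin{equation}\label{ind2}
[\Ind_{V_j}G_n/P_j]_\rho<C_12^{-j},\qquad j=1,\dots,n .
\end{equation}
Here $C_1$ depends on $r$ only. The last inequality in (\ref{ind1}) holds for $n=0$.

Suppose that step $n-1$ is complete, and let $\eta\in(0,4^{-n}/3)$. Apply Lemma \ref{L5} to $Z_{n-1}$ and $G_{n-1}$ with accuracy $\eta$. This gives $H$ and $g$; set $G=G_{n-1}+H+H^*$. Since $|H|<\eta$ on $Z_0$, we have $|H^*|<\eta$ on $[0,\pi]$. Hence $|G-G_{n-1}|<2\eta$ on $V_j$ for $j<n$, and $\|\Ind_{Z_{n-1}^c}(G-g)\|_1<2\eta$.

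Take a nearly optimal representation of $g$. Choose a simple set $V_n$ that contains the supports of all its factors and has closure disjoint from $E\cup Z_{n-1}$. Then $\N_{V_n}(g)\le C4^{-n}$. Let $G_n$ be the sum of $G$ and the function given by Lemma \ref{L4} with accuracy $\eta$. We obtain
\[
\CC(G_n,V_n)\le C4^{-n},\qquad \|\Ind_{Z_n^c}G_n\|_1<3\eta,\qquad
|G_n-G_{n-1}|<3\eta\ \hbox{ on }V_j,\ j<n .
\]
For $j<n$, the left side of (\ref{ind2}) changes by at most $3\eta\|\Ind_{V_j}/P_j\|_r$. These strict inequalities therefore persist if $\eta$ was chosen small enough. After rescaling, there is a tile $P$ on $V_n$ for which both $[P]_r$ and $[\Ind_{V_n}G_n/P]_\rho$ are at most $C2^{-n}$. Since $w$ is bounded away from zero on $V_n$, Lemma \ref{L1}(iii) with a small $\tau$ gives a tile $P_n=uP$ satisfying (\ref{ind1}) and (\ref{ind2}). The induction is complete.

Set
\[
X=\sum_{j\ge1}(P_j+P_j^*),\qquad
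Q_n=\sum_{j=1}^n\frac{\Ind_{V_j}G_n}{P_j},\qquad Y_n=Q_n+Q_n^* .
\]
The sets $\pm V_j$ are pairwise disjoint. Hence $X$ is the Z-transform of a real process $x\in\U_r(w)$, and
\[
[Y_n]_\rho\le2C_1,\qquad \|G_n-XY_n\|_1\le2\cdot4^{-n}.
\]
Let $F=1-\zeta\w K$, where $\w k\in\w\K$. By (\ref{std}),
\[
1=\int FG_n\,dm\le2C_1[FX]_r+2\cdot4^{-n}\|F\|_\infty .
\]
Letting $n\to\infty$, we obtain $\sigma_r(x)\ge1/(2C_1)>0$.

Finally, choose $F_0$ of the same form with $[F_0X]_r\le\sigma_r(x)/(1-\e)$. The process $x_0$ with Z-transform $F_0X/\|F_0\|_\infty$ is nonzero and belongs to $\U_r(w)$. The functions of the form $1-\zeta\w K$ are closed under multiplication. Therefore,
\[
\sigma_r(x_0)\ge\sigma_r(x)/\|F_0\|_\infty\ge(1-\e)\|x_0\|_{\ell_r}.
\]
This proves (ii) and the theorem. $\Box$

\section{On the size of the set of missing frequencies}\label{S4}
We need the following theorem of Khrushchev \cite{Kh}; an explicit bounded function is constructed in \cite[Proposition 3.1]{LM}. If $E$ is closed, $m(E)>0$, and $\sum_Jm(J)\log(1/m(J))<\infty$, then there is a nonzero bounded function vanishing outside $E$ whose Fourier coefficients decay faster than any power on one half-line. Complex conjugation allows us to choose the half-line.

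\medskip
{\it Proof of Theorem \ref{T2}}. A set of measure zero does not have property $(S_r)$. By Khrushchev's theorem, the sets in (ii) have property $(S_1)$. Hence (i) and (ii) follow from Theorem \ref{T1}(iii), whose proof did not use the symmetry of $E$.

For (iii), let $I_j$ be the open arc of measure $\delta_j<1$ centered at $\o=0$. Let $\mu_j$ be the triangular probability density on $I_j$. Its coefficients are nonnegative, so $[\mu_j]_1=2/\delta_j$. Define
\[
f_j=\exp\Big(2j\sum_{t\ge1}\check\mu_j(t)\zeta^t\Big),\qquad
\lambda_j=\lceil e^{j^2/\delta_j}\rceil,\qquad
h_j=f_j\circ\Theta^{\lambda_j}.
\]
Then $f_j\in1+A_0$, $[f_j]_1\le e^{2j/\delta_j}$, and $|f_j|=e^{j(\mu_j-1)}$. Let $E$ be obtained from $\T$ by removing, for every $j\ge1$, the preimage of $I_j$ under $\Theta^{\lambda_j}$. This set is closed and symmetric, and $|h_j|=e^{-j}$ on $E$. By Lemma \ref{L1}(iv) and the subadditivity of $\psi$,
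\[
m(E)\ge1-\sum_j\delta_j,\qquad
\sum_J\psi(m(J))\le\sum_j2\lambda_j\psi(\delta_j/\lambda_j).
\]
For fixed $j$, the quantity $\delta_j\log(\lambda_j/\delta_j)$ stays bounded as $\delta_j\to0$. Hence $\lambda_j\psi(\delta_j/\lambda_j)\to0$. We can thus choose the $\delta_j$ so that $m(E)>1-\e$ and the last series converges.

For every $r\in[1,2)$, Lemma \ref{L1}(iv) gives
\[
[h_j-1]_\rho\le Ce^{2j/\delta_j}\lambda_j^{-2\beta/3}\to0\quad\hbox{as }j\to\infty .
\]
Let $\varphi\in L_\infty$ vanish outside $E$ and satisfy $\sum_{t<0}|\check\varphi(t)|^r<\infty$. For any integer $n$, Parseval's identity gives
\[
\check\varphi(n)=\int\zeta^{-n}\varphi h_j\,dm-\sum_{t\ge1}\check\varphi(n-t)\check h_j(t).
\]
The integral is at most $e^{-j}\|\varphi\|_\infty$ in modulus, and the sum tends to zero by H\"older's inequality. Hence $\varphi=0$. So $E$ does not have property $(S_r)$ and is not an $r$-gap. $\Box$

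\medskip
For instance, take an arbitrarily short arc centered at $\o=\pi$, and remove $2^{n-1}$ central intervals of relative length $4^{-n}$ at step $n$. The resulting Cantor set has positive measure and finite entropy. The unit ball of processes in $\ell_r$ that miss these frequencies is therefore uniformly $\ell_r$-predictable in the sense of \cite{D}, for each $r\in[1,2)$.

\section{Concluding remarks}\label{S5}
\begin{itemize}
\item[(i)] The restriction $r<2$ in Theorem \ref{T1} is sharp. For $r=2$, the envelopes of \cite{D} ensure predictability although they vanish at one point only.
\item[(ii)] The lower bound concerns the linear time-invariant predictors from $\w\K$. Let $x\in\U_r(w)$ and $\int\log w=-\infty$. By the Szeg\H{o}--Kolmogorov Theorem, for any $\eta>0$ there is such a predictor with $\sup_t|x(t+1)-\w x(t)|\le\eta$. The nonlinear forecast ${\rm sign}(\w x(t))\max(|\w x(t)|-\eta,0)$ has error at most $\min(2\eta,|x(t+1)|)$, which tends to zero in $\ell_r$ as $\eta\to0$. Thus a dead zone at the output can achieve what no kernel from $\w\K$ can.
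\item[(iii)] The process in Theorem \ref{T1}(ii) depends on $r$. Its construction uses the Hahn--Banach theorem and gives no closed formula.
\item[(iv)] For $r=1$, the criterion is the summability condition $(S_1)$. For $1<r<2$, the exact criterion involves a multiplier norm and lies between $(S_1)$ and $(S_r)$. We do not know whether the family of $r$-gaps changes with $r\in[1,2)$.
\end{itemize}

\end{document}
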